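# Restricted Randomization in Asynchronous Gauss-Seidel: Long Runs Cost an Exponential Factor in Worst-Case Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron, Druinsky and Gupta proved that asynchronous randomized Gauss-Seidel tolerates delays of order $n$ on sparse positive definite systems of dimension $n$. Their method jumps to a new random row after every update, which wastes the cache. They suggested that a more restricted form of randomization might avoid this.

We study the natural restriction, in which a processor relaxes a run of $L$ consecutive rows after each jump. Consider unit step-size, unit-diagonal matrices with bounded absolute row sums, and worst-case equal-speed schedules that are independent of the random choices. We prove that the number of processors for which mean-square convergence can be guaranteed falls as $n e^{-\Theta(L)}$, until it reaches a constant. Four processors with runs of 64 rows can diverge in dimensions as large as $2^{34}$. On an ill-conditioned tridiagonal matrix, three processors with runs of length $O(\log n)$ can make the error grow exponentially, with high probability, over a super-polynomial horizon.

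We also show that locality can be had at bounded cost. Suppose that a run makes $W$ random updates inside a tile of $W$ rows. Then a constant fraction of the tiles may be active at once, for any $W$, and the usual convergence bound holds up to constants that depend only on the row sums.

## 1 Introduction

Classical asynchronous relaxation converges under all schedules only for a narrow class of matrices [4]. Avron, Druinsky and Gupta [2] used randomization to get past this restriction. In their method, AsyRGS, every update picks a fresh uniform row, so concurrent updates seldom interact. For sparse matrices, with consistent reads and occasional synchronization, their bounds allow a number of processors $P$ proportional to $n$.

The drawback is a random memory access in every update. The authors of [2] list the resulting cache misses among the limitations of AsyRGS, and raise the possibility of restricting the randomization. The obvious way to do so is to pick a random block of rows and sweep it in order. Every row is still relaxed equally often on average, and two processors still seldom meet. One might therefore expect the bounds of [2] to survive, with a loss polynomial in the block length.

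We show that the loss is exponential. Processors that meet in AsyRGS separate at the next step. Processors that meet at the start of a sweep can stay together until it ends. They overshoot in each row and pass the overshoot on to the next row, so the error is amplified geometrically. The probability of the meeting is paid only once.

Our results cover a family of sampling rules. After each jump, a processor visits $m$ consecutive tiles of $W$ rows, and makes $sW$ random updates in each with step-size $\beta\le1$. The governing quantity is $\xi=\beta ms$. For schedules that are independent of the random choices, we prove the following.

- If $\xi\ge24$, then $O(W/\beta+(n/\beta)e^{-\xi/17})$ processors can make the mean-square error diverge on a matrix with condition number at most 3 (Theorem 2).
- For plain sweeps with $\beta=1$, the growth can also occur with high probability, on an ill-conditioned matrix (Theorem 3).
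- On every unit-diagonal positive definite matrix with bounded absolute row sums, convergence is linear if runs and delays last at most $(n/\beta)m^{-9}e^{-O(1+\xi)}$ iterations. Reads may be inconsistent, and no synchronization is needed (Theorem 4).

When $P\ge66W/\beta$ and $n/P$ exceeds a fixed polynomial in the run length, these bounds show that the largest safe $\xi$ is $\Theta(\log(n/P))$ (Corollary 5).

The results have limitations. The divergent schedules keep processors in step for a whole run. The delay model of [2] permits this, but we do not claim that it is typical of hardware, and we report no experiments. The matrix in the lower bounds is chosen after the order of the rows is fixed. The constants in the two exponents differ. Finally, Theorem 3 concerns a very long but finite horizon, and we do not prove almost sure divergence.

Section 2 discusses earlier work, and Section 3 defines the algorithm and the model. Sections 4 and 5 contain the divergence results. Section 6 proves the convergence bound, and Section 7 concludes.

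### Setup and Notation

We solve $Ax=b$, where $A\in\mathbb R^{n\times n}$ is symmetric positive definite with unit diagonal. All system matrices in this paper are of this kind. We write $x^\star=A^{-1}b$ and $\|x\|_A^2=x^TAx$. The smallest eigenvalue of $A$ is $\lambda_{\min}$, its condition number is $\kappa$, and $\|A\|_\infty$ is its largest absolute row sum. A matrix with at most $R$ non-zeros per row has $\|A\|_\infty\le R$.

The starting vector $x_0$ is deterministic, $x_j$ is the shared vector after $j$ updates, and
$$E_j=\mathbb E\|x_j-x^\star\|_A^2 .$$
An unmarked vector norm is Euclidean, $\mathbf 1$ is the all-ones vector, and $\operatorname{rad}(G)$ is the spectral radius of $G$.

## 2 Related Work

AsyRGS is built on the randomized Gauss-Seidel method of Leventhal and Lewis [11], which satisfies $E_j\le(1-\lambda_{\min}/n)^jE_0$. The consistent read analysis of [2] allows a delay $\tau$ with $2\tau\|A\|_\infty<n$ at unit step-size. Carson and Ma [3] recently reached delays of the same order with inconsistent reads and without synchronization, and also treated distributed memory. For general convex functions, see Liu and Wright [12] and Cheung, Cole and Tao [5]. All of these analyses draw a new independent row for each update. Sun, Hannah and Yin [13] allow deterministic orders, with step-sizes of order $1/\tau$.

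The closest lower bound is due to Cheung, Cole and Tao [6]. They stall independently sampled coordinate descent on the dense matrix $(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^T$, using an overlap of order $1/\epsilon+\log n$. Their scheduler sees the sampled rows and uses inconsistent reads. Our examples use sparse matrices, consistent reads, schedules fixed in advance, and as few as three processors. The failure comes from the sampling rule.

Locality is a familiar concern in implementations. Anzt et al. [1] perform several local sweeps per block, in the classical asynchronous setting. Ioannou, Mendler-Dünner and Parnell [10] sample cache-sized buckets of coordinates, in a method that periodically merges replicas of the shared data. Coleman [7] reports divergence in experiments with a different departure from uniform sampling, in which rows are weighted by their residuals. We know of no earlier lower bound relating run length to the tolerable number of processors.

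We use three known ideas. The potential for large transient growth in over-relaxed sweeps is classical [8, 9]. The diagonal scaling in Section 5 is the one behind Young's theory of consistently ordered matrices [14]. Section 6 starts, as [2] does, by splitting the change of energy into a progress term and an interference term.

## 3 Asynchronous Gauss-Seidel with Runs

Fix positive integers $m,s,W$ and a step-size $0<\beta\le1$. Divide the rows into $N=n/(mW)\ge2$ consecutive *blocks*, and each block into $m$ *tiles* of $W$ consecutive rows. We assume that $N$ is an integer. All processors execute the following loop on a shared vector $x$.

> **Algorithm 1.** Repeat:
>
> 1. Pick a block uniformly at random.
> 2. For each of its $m$ tiles in order, do the following $sW$ times:
>    - pick a row $r$ uniformly from the tile;
>    - read the required entries of $x$ and compute $\gamma\gets(b-Ax)_r$;
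>    - update $(x)_r\gets(x)_r+\beta\gamma$.

All random choices are independent. One pass through the loop is a *run*. It consists of $L=msW$ updates, and we set $\xi=\beta ms$.

The case $m=s=W=1$ is AsyRGS. The case $s=W=1$ relaxes $L$ consecutive rows in order, and we call it *plain sweeps*. Taking $s>1$ reuses a tile while it is in the cache.

**Assumption A-1** (Atomic Write). Each addition to $x$ is atomic.

We number the updates in the order of their writes. Let $r_j$ be the row of update $j$, and let $K(j)\subseteq\{0,\dots,j-1\}$ be the set of updates that it sees. With $e^{(r)}$ denoting a coordinate vector,
$$x_{K(j)}=x_0+\beta\sum_{u\in K(j)}\gamma_ue^{(r_u)},\qquad \gamma_j=(b-Ax_{K(j)})_{r_j},\qquad x_{j+1}=x_j+\beta\gamma_je^{(r_j)} .$$
A *schedule* consists of the sets $K(j)$ and the partition of the indices into runs.

**Assumption A-2** (Own Writes). An update sees all earlier updates of its own run.

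**Assumption A-3** (Bounded Span). There is an integer $\Delta$, the *span*, such that indices in the same run differ by less than $\Delta$, and $K(j)$ contains every index below $j-\Delta$.

**Assumption A-4** (Independent Schedule). The schedule is fixed in advance and does not depend on the random choices.

For $L=1$ this is the inconsistent read model of [2]. A set of $P$ equal-speed processors gives span $PL$, and by an *equal-speed schedule* for $P$ processors we mean any schedule of span at most $PL$.

The simplest example is the *lock-step schedule*. It proceeds in rounds, and each processor performs one run per round. In each of the $L$ steps of a round, all processors read the same vector and then all write. Reads are consistent, and each misses at most $P-1$ updates.

## 4 Divergence with Consistent Reads

If $k$ processors relax the same row in lock-step, they perform one relaxation with parameter $\omega=k\beta$. We first give a matrix on which a sweep of such relaxations has an exponentially large eigenvalue.

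For $m\ge3$, let $S$ be the $m\times m$ matrix with $S_{i+1,i}=1$, $S_{m,1}=-1$, and zeros elsewhere. Put
$$B_a=I-a(S+S^T),\qquad 0<a\le\tfrac12 .$$
Its eigenvalues are $1-2a\cos((2l+1)\pi/m)$ for $0\le l<m$, so it is positive definite. The matrix $B_{1/2}$ is the one-dimensional Poisson matrix with antiperiodic boundary conditions.

**Lemma 1.** *Let $G_\omega$ be the map applied to the error when rows $1,\dots,m$ of $B_a$ are relaxed in order with parameter $\omega\in\mathbb R$. Then*
$$\operatorname{rad}(G_\omega)\ge\frac{|\omega a|^m}{m}-|1-\omega+\omega^2a^2| .$$

*Proof.* We have $G_\omega=(I-\omega aS)^{-1}((1-\omega)I+\omega aS^T)$. Expand the inverse in powers of the nilpotent matrix $S$. The trace of $S^lS^T$ equals $m$ for $l=1$, equals $-1$ for $l=m-1$, and vanishes otherwise. Hence
$$\operatorname{tr}G_\omega=m(1-\omega+\omega^2a^2)-(\omega a)^m .$$
The claim follows from $\operatorname{rad}(G_\omega)\ge|\operatorname{tr}G_\omega|/m$. ∎

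We say that a lock-step execution *diverges* if, for almost every $x_0$, the value of $E_j$ after $t$ rounds grows at least exponentially in $t$.

**Theorem 2.** *The following hold.*

*(a) Suppose that $\xi\ge24$ and*
$$P\ge\max\left\{\frac{66W}{\beta},\ \frac{264\,n}{\beta m}\,e^{-\xi/17}\right\}.$$
*Then Algorithm 1 diverges under a lock-step schedule with at most $P$ processors, on a matrix with at most three non-zeros per row, $\|A\|_\infty\le3/2$ and $\kappa\le3$.*

*(b) Let $\beta=1$, and let the runs be drawn independently from an arbitrary distribution on sequences of $L\ge3$ rows. Suppose that some sequence of distinct rows has probability $p_0$, where $p_0^2(2^L/L-1)>1$. Then four processors in lock-step diverge on a diagonally dominant matrix with at most three non-zeros per row.*

*(c) Consider plain sweeps with $\beta=1$, $N\ge7$ and $(2^L/L-1)^2\ge N^7$. Then seven processors in lock-step diverge on a matrix with at most 21 non-zeros per row. This remains true if atomic additions are replaced by ordinary stores, or if the blocks of each round are drawn without replacement.*

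*Proof.* All three parts use the same observation. Let $v$ be the image of the error under a surjective linear map. Suppose that each round has an event of probability $p$, determined by the choices in that round, with this property: given the event and the past, the mean of the new $v$ is $Gv$.

Condition on these events in each of the first $t$ rounds. Jensen's inequality gives
$$\mathbb E\|v_t\|^2\ge p^t\|G^tv_0\|^2 .$$
For almost every $x_0$, a dominant left eigenvector of $G$ does not annihilate $v_0$. So the execution diverges whenever
$$p\cdot\operatorname{rad}(G)^2>1. \tag{1}$$

**Proof of (a).** Set
$$k=\lceil65W/\beta\rceil\le66W/\beta,\qquad \omega=\beta k/W\ge65,\qquad h=sW,$$
and use $P'=\min\{P,kN\}\ge k$ processors. The event is that exactly $k$ of them pick the first block.

Suppose first that $m\ge3$. Mark one row in each tile of that block. Let $A$ equal $B_{1/4}$ on the marked rows and the identity on the others, and let $v$ be the error on the marked rows.

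Let $Q_i=e^{(i)}(e^{(i)})^TB_{1/4}$, so that $Q_i^2=Q_i$. On the event, one step in tile $i$ multiplies $v$ by $I-\beta XQ_i$, where $X$ is binomial with parameters $k$ and $1/W$. These variables are independent across steps. The $h$ steps in tile $i$ therefore have mean
$$(I-\omega Q_i)^h=I-\Omega Q_i,\qquad \Omega=1-(1-\omega)^h .$$
Thus $G=G_\Omega$. Put $\chi=|\Omega|/4\ge(64^h-1)/4\ge15^h$. Since $15^{m-2}\ge4m$, Lemma 1 gives
$$\operatorname{rad}(G)\ge\frac{\chi^m}{m}-2\chi^2\ge\frac{\chi^m}{2m}\ge(\chi/2)^m\ge7^L .$$
If $m\le2$, take $A=I$ and let $v$ be the error in the first row. Then $|G|=|1-\omega|^h\ge64^h\ge7^L$ as well.

Using $(1-1/N)^N\ge1/4$, the event has probability
$$p=\binom{P'}{k}N^{-k}(1-1/N)^{P'-k}\ge\left(\frac{P'}{4kN}\right)^k .$$
We have $P'/(4kN)\ge e^{-\xi/17}$. For $P'=P$ this follows from $4kN\le264n/(\beta m)$, and for $P'=kN$ it follows from $\xi\ge24$. As $k\xi\le66L$, we get $p\ge e^{-66L/17}$. Finally, $66/17<\ln49$, so (1) holds.

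**Proof of (b).** Place the $L\times L$ matrix $B_{1/2}$ on the rows of the given sequence, in their order, and the identity on the others. With probability $p_0^4$, all four processors draw this sequence. The round then applies $G_4$, and Lemma 1 gives $\operatorname{rad}(G_4)\ge2^L/L-1$. This proves (1).

**Proof of (c).** Let $H=(I+\mathbf 1\mathbf 1^T)/2$ be of order 7. Place $H\otimes B_{1/2}$ on the first seven blocks and the identity on the others. Let $v\in\mathbb R^L$ be the sum of the errors in these seven blocks.

With probability at least $7!/N^7$, each of the seven blocks is picked by exactly one processor. The columns of $H$ sum to 4, so the round then maps $v$ to $G_4v$, and (1) holds. On this event no two processors write the same entry, so stores and atomic additions have the same effect. ∎

**Discussion:**

- For plain sweeps with $\beta=1$ and $L\ge24$, assertion (a) limits the processor count to $\max\{66,11ne^{-L/17}\}$. The bounds of [2, 3] allow AsyRGS to use $\Theta(n)$ processors on the same matrix.
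- A smaller step-size is an expensive remedy. For plain sweeps and $P\le n$, assertion (a) applies whenever $\beta\ge\max\{66/P,\ 17\ln(11n/P)/L\}$.
- For plain sweeps, $p_0=1/N$ in assertion (b). With $L=64$ the condition holds for all $N\le2^{28}$, that is, up to $n=2^{34}$.
- Assertion (b) applies to any rule that generates runs of distinct rows without looking at the matrix. To be safe for four processors at unit step-size, such a rule needs $L/2-O(\log L)$ random bits per run.

## 5 Growth with High Probability

The events used in Theorem 2 are rare, and a well-conditioned system may be solved before the first one occurs. We now show that on an ill-conditioned system the growth can be typical. The schedule below has no stale reads at all, apart from occasional rounds with delay 2.

**Theorem 3.** *Consider plain sweeps with $\beta=1$. Let $L$ exceed a sufficiently large absolute constant, assume $L\ge25\ln N$, and put $\theta=e^{L/25}$. Let the schedule repeat the following period: $\lceil\theta\rceil N$ runs executed one after another with fresh reads, and then one lock-step round of three processors.*

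*There are a tridiagonal matrix with $\kappa\le4\theta^5$ and a starting vector $x_0\neq x^\star$ for which the following holds with probability at least $1-e^{-\theta/20}$. For every $u$ with $\theta^4\le u\le e^{\theta/20}$, the iterate $x$ after $u$ periods satisfies*
$$\|x-x^\star\|_A\ge e^{u/N^3}\,\|x_0-x^\star\|_A .$$

*Proof.* Let $\varepsilon=\theta^{-5}$ and $\mu=\sqrt{1-\varepsilon}$. Number the rows of the first block $0,\dots,L-1$. Let $M$ and $D$ be the adjacency and degree matrices of the path on these rows. Let $A$ equal $I-\mu D^{-1/2}MD^{-1/2}$ on this block and the identity elsewhere. Then $\lambda_{\min}=1-\mu\ge\varepsilon/2$, so $\kappa\le4\theta^5$. Take the initial error to be the eigenvector $D^{1/2}\mathbf 1$ on the first block, and zero elsewhere.

Write the error in row $i$ as $D_{ii}^{1/2}\mu^iy_i$. Put $p_0=0$, $p_{L-1}=1$, and $p_i=1/2$ otherwise. A lock-step sweep of the block by $k$ processors maps $y$ to $y'=H_ky$, where
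$$y_i'=y_i+k\left(p_iy'_{i-1}+\mu^2(1-p_i)y_{i+1}-y_i\right). \tag{2}$$
For $k\le3$, induction on $i$ gives $\|H_k\|_\infty\le5^L$.

**Sequential sweeps.** We have $H_1=\mu^2F$, where $y'=Fy$ is defined by $y_i'=p_iy'_{i-1}+(1-p_i)y_{i+1}$. Multiplying these equations by $D_{ii}$ and summing shows that $F$ preserves
$$\varphi(y)=\frac1{L-1}\sum_{i=1}^{L-1}y_i .$$

Consider the differences $d_i=y_{i+1}-y_i$. The first and last steps of $F$ set one difference to zero. Every other step replaces two adjacent differences by their average. Let $\eta_0=d_0$, and for $1\le i\le L-2$ let $\eta_i$ be the gap between the two numbers averaged in step $i$. The sweep lowers $\|d\|^2$ by at least $\frac12\sum\eta_i^2$.

The differences before the sweep satisfy $d_i=\eta_i+\frac12(\eta_1+\dots+\eta_{i-1})$, so $\|d\|^2\le L^2\sum\eta_i^2$. Each sweep therefore multiplies $\|d\|^2$ by at most $1-1/(2L^2)$. It follows that
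$$\|F^ty-\varphi(y)\mathbf 1\|_\infty\le2Le^{-t/(4L^2)}\|y\|_\infty . \tag{3}$$

**Lock-step rounds.** Let $z=H_k\mathbf 1-\mathbf 1$. By (2),
$$z_0=-k\varepsilon,\qquad z_i=\tfrac k2(z_{i-1}-\varepsilon)\quad(1\le i\le L-2),\qquad z_{L-1}=kz_{L-2}.$$
All entries are non-positive. For $k\le2$ they are at least $-2L\varepsilon$. For $k=3$ we have $|z_{L-1}|\ge4\varepsilon(3/2)^L\ge4\theta^5$. Hence
$$\varphi(H_k\mathbf 1)\ge1-2L\varepsilon\quad(k\le2),\qquad |\varphi(H_3\mathbf 1)|\ge4\theta^5/L-1 . \tag{4}$$

**One period.** Call a period *regular* if the number $t$ of its sequential runs in the first block lies in $[\theta/2,3\theta]$. We claim that a regular period preserves the inequality
$$\|y\|_\infty\le4\cdot5^L|\varphi(y)| . \tag{5}$$
It holds initially, because then $1\le y_i\le2$.

By (3), and since $L$ is large, the vector after the sequential part is $c(\mathbf 1+\delta)$, with $c=\mu^{2t}\varphi(y)$ and $\|\delta\|_\infty\le10^{-L}$. After the lock-step round, its maximum norm is at most $2\cdot5^L|c|$. Its value of $|\varphi|$ is at least $|c|\,(|\varphi(H_k\mathbf 1)|-2^{-L})\ge|c|/2$. This proves the claim.

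Moreover, $\mu^{2t}\ge1-3\theta^{-4}$. By (4), a regular period multiplies $|\varphi|$ by at least $e^{-4\theta^{-4}}$ if $k\le2$, and by at least $e^4$ if $k=3$.

**Many periods.** By Chernoff's bounds, a period is irregular with probability at most $2e^{-\theta/8}$. The number $X_u$ of periods with $k=3$ among the first $u$ is binomial with mean $u/N^3$. Since $N\le\theta$,
$$\Pr\left(X_u<\frac{u}{2N^3}\text{ for some }u\ge\theta^4\right)\le\sum_{u\ge\theta^4}e^{-u/(8N^3)}\le9\theta^3e^{-\theta/8}.$$
Thus, with probability at least $1-e^{-\theta/20}$, all periods up to $e^{\theta/20}$ are regular, and for every $u$ in the stated range
$$\ln|\varphi(y)|\ge4X_u-4u\theta^{-4}\ge\frac{u}{N^3}\left(2-\frac4\theta\right)\ge\frac u{N^3}+\ln2 .$$
The initial squared $A$-norm of the error is $2(L-1)(1-\mu)$. The current one is at least $(1-\mu)\mu^{2L}(L-1)\varphi(y)^2$. As $\mu^{2L}\ge1/2$, the ratio of the norms is at least $|\varphi(y)|/2$. ∎

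**Discussion:**

- For $L=\lceil25\ln N\rceil$, the condition number is polynomial in $n$. Growth sets in after polynomially many updates and continues for $e^{\Omega(N)}$ periods.
- No read in this schedule misses more than two updates. With such delays, the bounds of [2, 3] for AsyRGS are within a constant factor of the synchronous rate.

## 6 Convergence Bound with Inconsistent Reads

We now show that an exponential loss in $\xi$ is the worst that can happen. In [2], the interference between two updates is averaged over a fresh random row. With runs this is not possible. A meeting is correlated with the residual at the meeting place, which the same processors may already have amplified. Step 3 of the proof deals with this correlation.

**Theorem 4.** *For every $R\ge1$ there is a constant $C_R$ such that the following holds. Let $\|A\|_\infty\le R$, and run Algorithm 1 under Assumptions A-1 to A-4 with*
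$$\Delta\le\frac{n}{\beta m^9}\,e^{-C_R(1+\xi)} . \tag{6}$$
*Then for every $j\ge0$,*
$$E_j\le2\exp\left(-\frac{\beta\lambda_{\min}\,j}{25\,(1+3\beta Rs)^2\,n}\right)E_0 .$$

*Proof.* We use the abbreviations
$$\alpha=\beta R,\quad \Gamma=(1+3\alpha s)^2,\quad \nu=e^{16\alpha}-1,\quad T=\left\lfloor\frac{n}{3m\nu e^{\nu ms}}\right\rfloor,\quad \sigma=1+\frac{\beta\lambda_{\min}}{24\Gamma n}.$$
Let $\Pi_{il}=|A_{il}|/R$. This matrix is symmetric, with row sums at most 1. The letter $C$ denotes absolute constants.

By convexity, $16\alpha\le\nu\le\beta e^{16R}$. So there is $Z=e^{C'(1+\xi)}$, with $C'$ depending only on $R$, that bounds both $6(\nu/\beta)e^{\nu ms}$ and $\Gamma$. For large $C_R$, condition (6) and $\Delta\ge1$ give
$$T\ge\frac{n}{\beta mZ},\qquad \frac\Delta T\le\frac{Ze^{-C_R(1+\xi)}}{m^8}\le\frac18 . \tag{7}$$
Also, $\alpha Tm\le n$ and $\sigma^T\le2$.

Update indices are always non-negative, and we set $x_t=x_0$ for $t<0$. Let $\rho_t=b-Ax_t$, and define
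$$y_t(i)=|\rho_t(i)|+\alpha\sum_{t-\Delta\le u<t}\Pi_{ir_u}|\gamma_u| .$$
This vector depends only on rows chosen before time $t$. Let $O(j)$ be the set of indices in $[j-4\Delta,j)$ outside the run of $j$. The *interference* at update $j$ is
$$I_j=\alpha\sum_{u\in O(j)}\Pi_{r_jr_u}|\gamma_u| .$$

For $j\ge t$ we have the identity
$$\gamma_j=\rho_t(r_j)-\beta\sum_{u\in K(j),\,u\ge t}A_{r_jr_u}\gamma_u+\beta\sum_{u\notin K(j),\,u<t}A_{r_jr_u}\gamma_u . \tag{8}$$
Taking $t=j$ and using A-2 and A-3 gives $|\gamma_j-\rho_j(r_j)|\le I_j$. Update $j$ changes the squared $A$-norm of the error by $\beta^2\gamma_j^2-2\beta\gamma_j\rho_j(r_j)$. Since $\beta\le1$,
$$E_{j+1}\le E_j-\tfrac\beta2\,\mathbb E\gamma_j^2+2\beta\,\mathbb EI_j^2 . \tag{9}$$

Fix a horizon $M$ and put
$$\mathcal G=\sum_{j<M}\sigma^j\mathbb E\gamma_j^2,\qquad \mathcal I=\sum_{j<M}\sigma^j\mathbb EI_j^2,\qquad \mathcal S=\sum_{0\le t\le M-3\Delta}\sigma^t\mathbb E\|y_t\|^2 .$$
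We will bound $\mathcal G$ from below and $\mathcal I$ from above in terms of $\mathcal S$.

**Step 1: Progress.** Fix $t\ge0$ and a run contained in $[t,t+3\Delta)$. Its rows are independent of $y_t$. For this run, let sums over $j$ and $u$ range over its updates. By (8),
$$y_t(r_j)\le|\gamma_j|+\alpha\sum_u\Pi_{r_jr_u}|\gamma_u|+2I_j . \tag{10}$$

Let $n_i$ count the visits of the run to row $i$. With probability $1/N$ it is binomial with mean $s$, and otherwise it is zero. Thus $\mathbb En_i=L/n$ and $\mathbb En_i^3\le5s^2L/n$. By Hölder's inequality, $\mathbb E[n_ln_i^2]\le5s^2L/n$ too.

Put $X=\mathbb E\sum_jy_t(r_j)^2=(L/n)\,\mathbb E\|y_t\|^2$. Then
$$\mathbb E\sum_u\Big(\sum_j\Pi_{r_jr_u}y_t(r_j)\Big)^2\le\mathbb E\sum_{i,l}\Pi_{il}\,n_ln_i^2\,y_t(i)^2\le5s^2X .$$
Multiply (10) by $y_t(r_j)$, sum over the run, and apply Cauchy-Schwarz. This gives
$$\sqrt X\le(1+3\alpha s)\Big(\mathbb E\sum_j\gamma_j^2\Big)^{1/2}+2\Big(\mathbb E\sum_jI_j^2\Big)^{1/2}.$$

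Every run that meets $[t+\Delta,t+2\Delta)$ is contained in $[t,t+3\Delta)$, and there are at least $\Delta/L$ such runs. Squaring and adding over them,
$$\frac\Delta n\,\mathbb E\|y_t\|^2\le\sum_{t\le j<t+3\Delta}\left(2\Gamma\,\mathbb E\gamma_j^2+8\,\mathbb EI_j^2\right).$$
Multiply by $\sigma^t$ and sum over $0\le t\le M-3\Delta$ to obtain
$$\mathcal S/n\le6\Gamma\mathcal G+24\,\mathcal I . \tag{11}$$

**Step 2: Amplification along paths.** Let $J_t=[t,t+T)$ and
$$z_t(i)=y_t(i)+\alpha\sum_{u\in J_t}\Pi_{ir_u}|\gamma_u| .$$
Then $y_{t+T}\le2z_t$ entrywise. For $j\in J_t$, identity (8) gives
$$|\gamma_j|\le y_t(r_j)+\alpha\sum_{t\le u<j}\Pi_{r_jr_u}|\gamma_u|\le z_t(r_j). \tag{12}$$

A *path* is a sequence of rows $p=(i_0,\dots,i_k)$ with $k\ge0$. We write $p^-=i_0$ and $p^+=i_k$, and give it the deterministic weight
$$\pi(p)=2^{-k-1}\Pi_{i_0i_1}\cdots\Pi_{i_{k-1}i_k}.$$
The paths with a given first row have total weight at most 1, and so do those with a given last row. Define
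$$g_t(p)=2(2\alpha)^k\cdot\#\{u_0<\dots<u_{k-1}\text{ in }J_t:\ r_{u_a}=i_a\text{ for all }a<k\}.$$
Substituting the first inequality of (12) repeatedly gives $z_t(i)\le\sum_{p^+=i}\pi(p)g_t(p)y_t(p^-)$. Hence
$$z_t(i)^2\le\sum_{p^+=i}\pi(p)\,g_t(p)^2\,y_t(p^-)^2 . \tag{13}$$

We next bound moments. For a finite set $U$ of indices that meets exactly $d$ runs, let $q(U)=N^{-d}W^{-|U|}$. The probability that the updates in $U$ have any prescribed rows is at most $q(U)$. An interval $J$ of length $\ell\ge\Delta$ meets at most $3\ell/L$ runs. Using $e^x-1\le xe^x$,
$$\sum_{U\subseteq J}\nu^{|U|}q(U)\le\left(1+\frac{(1+\nu/W)^L-1}{N}\right)^{3\ell/L}\le\exp\left(\frac{3\ell m\nu e^{\nu ms}}n\right)\le e^{\ell/T}. \tag{14}$$

Expand $g_t(p)^8$ as a sum over tuples $(U_1,\dots,U_8)$ of subsets of $J_t$. A tuple with union $U$ contributes with probability at most $q(U)$. The products $\prod_a(2\alpha)^{|U_a|}$ over all tuples with union $U$ sum to $((1+2\alpha)^8-1)^{|U|}\le\nu^{|U|}$. So
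$$\mathbb E\,g_t(p)^8\le K:=2^8e . \tag{15}$$
Similarly, let $V$ count the updates of a fixed row in an interval of length $\ell\ge\Delta$. Expanding $(1+(e^\alpha-1))^V$ and using (14) gives
$$\mathbb E\,e^{\alpha V}\le e^{\ell/T}. \tag{16}$$

**Step 3: Decoupling.** Write $\sum'_t$ for a sum over $-T<t\le M-3\Delta$, and put $\mathcal S'=\sum'_t\sigma^t\mathbb E\|y_t\|^2$. Since $\|\rho_0\|^2\le RE_0$, we have $\mathcal S'\le\mathcal S+TRE_0$.

Let $w_t(i)\ge0$ be any functions of the rows chosen in $J_t$, with $\mathbb E\,w_t(i)^2\le\eta^2$ for some $\eta>0$. We claim that
$${\sum_t}'\sigma^t\,\mathbb E\sum_iw_t(i)y_t(i)^2\le C\eta\,\mathcal S' . \tag{17}$$

For $t\le0$ the vector $y_t$ is deterministic, so these terms contribute at most $\eta\mathcal S'$. For the other terms, define
$$Y_t=\mathbb E\sum_p\pi(p)\,g_t(p)^4\,y_t(p^-)^2 .$$
Apply $y_t\le2z_{t-T}$, then (13), and then $4g^2w\le\delta g^4+4w^2/\delta$ with any $\delta>0$. No run contains both an index below $t-T$ and an index in $J_t$. Therefore $w_t$ is independent of $y_{t-T}$, and
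$$\mathbb E\sum_iw_t(i)y_t(i)^2\le\delta\,Y_{t-T}+\frac{4\eta^2}\delta\,\mathbb E\|y_{t-T}\|^2 . \tag{18}$$

First use (18) with the particular weights $w_t(i)=\sum_{p^-=i}\pi(p)g_t(p)^4$. Their second moments are at most $K$ by (15), and the left side is then $Y_t$. Taking $\delta=1/4$ and using $\sigma^T\le2$,
$${\sum_t}'\sigma^tY_t\le\frac12{\sum_t}'\sigma^tY_t+(32K+\sqrt K)\,\mathcal S' .$$
These sums are finite, so $\sum'_t\sigma^tY_t\le66K\mathcal S'$. Now use (18) for general weights, with $\delta=\eta$. This proves (17).

**Step 4: Interference.** Let $V_j(l)$ count the indices $u\in O(j)$ with $r_u=l$, and let $J_t'=[t+4\Delta,t+T)$. For $j\in J_t'$ we have $O(j)\subseteq J_t$. By (12) and Cauchy-Schwarz,
$$I_j^2\le\sum_l\Pi_{r_jl}\,(\alpha V_j(l))^2\,z_t(l)^2 .$$
Define
$$v_t(l)=\alpha\sum_{j\in J_t'}\Pi_{r_jl}(\alpha V_j(l))^2,\qquad w_t(i)=\sum_{p^-=i}\pi(p)\,g_t(p)^2\,v_t(p^+).$$
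Both depend only on the rows in $J_t$. By (13),
$$\alpha\sum_{j\in J_t'}I_j^2\le\sum_iw_t(i)y_t(i)^2 . \tag{19}$$

To bound the moments of $v_t(l)$, fix rows $i$ and $l$. For $j\in J_t'$, let $a_j$ be $\alpha$ if $r_j=i$ and zero otherwise, and let $c_j=(\alpha V_j(l))^2$. By (16),
$$\mathbb E\Big(\sum_ja_j\Big)^7\le7!\,e,\qquad \mathbb E\,c_j^8\le16!\,(e^{4\Delta/T}-1)\le C\Delta/T .$$
The variables $a_j$ and $c_j$ depend on different runs, and $\sum_j\mathbb Ea_j\le\alpha Tm/n\le1$. So $\mathbb E\sum_ja_jc_j^8\le C\Delta/T$.

Hölder's inequality gives $\sum a_jc_j\le(\sum a_j)^{7/8}(\sum a_jc_j^8)^{1/8}$. By Cauchy-Schwarz,
$$\mathbb E\Big(\sum_ja_jc_j\Big)^4\le C(\Delta/T)^{1/2}.$$
Averaging over $i$ with the weights $\Pi_{il}$ gives the same bound for $\mathbb E\,v_t(l)^4$. Together with (15), this yields $\mathbb E\,w_t(i)^2\le C(\Delta/T)^{1/4}$.

Each $j<M$ lies in $J_t'$ for $T-4\Delta\ge T/2$ values of $t$. All of them are in the range of $\sum'_t$, and they satisfy $\sigma^j\le2\sigma^t$. Thus (17) and (19) give
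$$\mathcal I\le C\,\frac n{\alpha T}\Big(\frac\Delta T\Big)^{1/8}\,\frac{\mathcal S'}n .$$
By (7), the coefficient of $\mathcal S'/n$ is at most $CZ^{9/8}e^{-C_R(1+\xi)/8}$. Since $\Gamma\le Z$, a sufficiently large $C_R$ ensures that
$$\mathcal I\le\frac{\mathcal S+TRE_0}{96\,\Gamma n}. \tag{20}$$

**Step 5: Conclusion.** Multiply (9) by $\sigma^{j+1}$ and sum:
$$\sigma^ME_M\le E_0+\sigma\beta\left(-\tfrac12\mathcal G+2\mathcal I\right)+(\sigma-1)\sum_{j<M}\sigma^jE_j .$$
By (11) and (20),
$$-\tfrac12\mathcal G+2\mathcal I\le-\frac{\mathcal S}{12\Gamma n}+4\mathcal I\le-\frac{\mathcal S}{24\Gamma n}+\frac{TRE_0}{24n}.$$
Since $E_j\le\mathbb E\|y_j\|^2/\lambda_{\min}$,
$$(\sigma-1)\sum_{j<M}\sigma^jE_j\le\frac{\beta\mathcal S}{24\Gamma n}+3\Delta(\sigma-1)\max_{j<M}\sigma^jE_j .$$
The terms containing $\mathcal S$ have a non-positive sum. Using $\beta\Delta\le\alpha T\le n$, we are left with
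$$\sigma^ME_M\le\tfrac{13}{12}E_0+\tfrac18\max_{j<M}\sigma^jE_j .$$
Induction on $M$ gives $\sigma^ME_M\le2E_0$. Finally, $\ln\sigma\ge\frac{24}{25}(\sigma-1)$, because $\sigma-1\le1/24$. ∎

**Corollary 5.** *For every $R\ge3/2$ there is $c_R>0$ such that the following hold whenever $66W/\beta\le P\le c_Rn/L^{20}$.*

*(a) If $\xi\le c_R\ln(n/P)$, the bound of Theorem 4 holds for every matrix with $\|A\|_\infty\le R$ and every schedule of span at most $PL$.*

*(b) If $\xi\ge34\ln(n/P)$, Algorithm 1 diverges for some such matrix and schedule.*

*Proof.* For (a), take $c_R$ so small that $e^{C_R(1+\xi)}\le\sqrt{n/P}\le n/(PL^{10})$. Then (6) holds with $\Delta=PL$.

For (b), take $c_R\le1/11$. Then $\xi\ge24$ and $264/(\beta m)=264s/\xi\le n/P$, while $e^{-\xi/17}\le(P/n)^2$. So Theorem 2(a) applies. ∎

**Discussion:**

- For plain sweeps with $\beta=1$, Theorem 4 allows $ne^{-O_R(L)}$ equal-speed processors. This matches Theorem 2(a) up to the constant in the exponent, until the count reaches a constant.
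- For $m=s=1$, condition (6) holds whenever $\Delta\le e^{-2C_R}n/\beta$, regardless of $W$. With $\beta=1$, a constant fraction of the $n/W$ tiles may be active at once. The rate is then that of the synchronous bound [11], up to a factor that depends only on $R$.
- This variant makes one jump per $W$ updates, exactly as plain sweeps of length $W$ do. For a matrix of bounded bandwidth, each run touches only $O(W)$ contiguous entries of $x$ and $W$ consecutive rows of $A$. In this sense the suggestion of [2] can be carried out, provided that the rows inside the tile are sampled at random.

## 7 Conclusions and Future Work

Fresh random rows help an asynchronous solver in two ways: they make meetings between processors rare, and they make them short. Sweeping a random block keeps only the first property. For matrices with bounded row sums, the worst-case price at unit step-size is a factor $e^{\Theta(L)}$ in the number of processors. One random pass over a tile has a comparable memory footprint and avoids the exponential loss.

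Several questions remain open. We have not determined the constant in the exponent, even for the Poisson matrix. For large tiles, our two bounds on $P$ also differ by a factor of $W$ outside the exponent. It would be useful to know whether the growth in Theorem 3 can be made almost sure, and how much random variation in processor speed is needed to suppress it. Finally, orders that are chosen from the sparsity pattern, such as multicolor orders inside each block, are outside the scope of our lower bounds.
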